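# Prediction and the Stein phenomenon under all divergence losses simultaneously

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the prediction of a $p$-variate normal observation from an independent one with the same unknown mean. For $p\ge3$, a single Bayes predictive density is shown to dominate the predictive density under the uniform prior for every $f$-divergence loss at once. Every sufficiently small power of every nonconstant positive superharmonic function is a prior with this property, and the bound on the power does not depend on the function. The result holds for each of the minimax predictive densities of Ghosh, Mergel and Datta [J. Multivariate Anal. 99 (2008) 1941–1961]. For $p\le2$ these densities are admissible, as those authors conjectured. The phenomenon has no counterpart in estimation: in no dimension can an estimator, or any normal predictive density, improve on the usual rule under all divergences. For posterior predictive densities, we also show that no proper prior achieves such an improvement, and that the harmonic prior fails to do so in large samples.

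*AMS subject classifications:* 62C15; 62C20; 62B15

*Keywords:* Admissibility; Blackwell order; $f$-divergence; Predictive density; Superharmonic prior; Universal domination

## 1. Introduction

Stein [21] discovered that the usual estimator of a normal mean is inadmissible under squared error loss in three or more dimensions, and he later showed that superharmonic priors provide improvements [22]. Brown [6] proved inadmissibility under each of a wide class of losses, and Brandwein and Strawderman [5] gave explicit improvements under concave losses. In these results the improvement may change with the loss.

Since a loss can rarely be specified exactly, one would like a single procedure that is better under all reasonable losses. Hwang [14] called this universal domination. For estimation with a spherical normal error, the answer is negative. Brown and Hwang [8] proved that in no dimension can the usual estimator be improved under all nondecreasing functions of the Euclidean error.

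We ask the same question for prediction. Let $X\sim N(\theta,\sigma_x^2I_p)$ and $Y\sim N(\theta,\sigma_y^2I_p)$ be independent, with known variances, and write $N(\cdot|\theta,\Sigma)$ for a normal density. For a convex function $f$ on $(0,\infty)$ with $f(1)=0$ and $f(0)=f(0+)$, the risk of a predictive density $q(y|x)$ under the $f$-divergence [10] is

$$
R_f(\theta,q)=E_\theta\, f\!\left(\frac{q(Y|X)}{N(Y|\theta,\sigma_y^2I_p)}\right). \tag{1.1}
$$

These losses include the Kullback–Leibler (KL) and chi-square divergences in both directions, and the Hellinger, Jensen–Shannon and total variation losses. They also include the power divergences

$$
L_\alpha(\theta,q)=\frac{1-\int N^{1-\alpha}(y|\theta,\sigma_y^2I_p)\,q^\alpha(y|x)\,dy}{\alpha(1-\alpha)},\qquad \alpha\in\mathbb R, \tag{1.2}
$$

with limits taken at $\alpha=0$ (the KL loss) and $\alpha=1$. We say that $q$ *universally dominates* $q'$ if $R_f(\theta,q)\le R_f(\theta,q')$ for all $f$ and $\theta$, with strict inequality for some $f$ and $\theta$.

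For $0\le\beta<1$, the Bayes predictive density under $L_\beta$ and the uniform prior is

$$
q_\beta(y|x)=N(y|x,\sigma_\beta^2I_p),\qquad \sigma_\beta^2=\sigma_y^2+(1-\beta)\sigma_x^2 .
$$

Komaki [15] and George, Liang and Xu [12] improved on $q_0$ under KL loss by means of superharmonic priors. Ghosh, Mergel and Datta [13] studied how robust the Stein phenomenon is to the choice of divergence. They proved that $q_\beta$ is minimax under $L_\beta$, and that for $p\ge3$ it is improved under $L_\beta$ by recentering it at an estimator of Baranchik's class [2]. Maruyama and Ohnishi [19] improved on $q_\beta$ under $L_\beta$ by multiplying it by a superharmonic function, and also by using the harmonic prior when $\sigma_x^2/\sigma_y^2$ is not too large. Kubokawa, Marchand and Strawderman [16] treated integrated absolute error loss. L'Moudden and Marchand [18] improved on plug-in densities over a range of $\alpha$ simultaneously by expanding the variance. We know of no earlier rule that dominates any $q_\beta$ under all divergences.

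The purpose of this paper is to show that such rules exist exactly when $p\ge3$, and that they are plentiful. If $H$ is any nonconstant positive superharmonic function, the Bayes rule for the prior $H^a$ universally dominates $q_\beta$, provided $a>0$ is below a constant that does not depend on $H$. Estimation and prediction, which run in parallel under KL loss [7,12], therefore give opposite answers to Hwang's question.

Section 2 reduces universal domination to a family of testing problems. Section 3 proves admissibility for $p\le2$, which settles the predictive part of the conjecture in [13, Remark 1]. The main results are Theorems 4.1 and 4.2. Section 5 shows that normal predictive densities, including those of [13], cannot be used, and that the power $a$ must be restricted. Section 6 contains concluding remarks. The longer proofs are in the Appendix.

The usual tools, Stein's identity and the heat equation, give an exact formula for one risk. Here we must instead control every threshold of a likelihood ratio, including thresholds far out in both tails. We show that the gain from shrinkage and the cost of perturbing the likelihood ratio are governed by the same quantity, namely the decrease of the spherical means of $\log H$ about the true mean. The gain is of first order in $a$ and the cost is of second order, uniformly in the threshold, in $\theta$ and in $H$.

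## 2. Some preliminary results

For $\gamma>0$ define

$$
A_\gamma(\theta,q)=E_\theta\min\left\{\frac{q(Y|X)}{N(Y|\theta,\sigma_y^2I_p)},\ \gamma\right\}.
$$

The following representation is classical; see, for example, [17].

**Lemma 2.1.** *With $f''$ denoting the second derivative measure of $f$,*

$$
R_f(\theta,q)=\int_{(0,\infty)}\{\min(1,\gamma)-A_\gamma(\theta,q)\}\,f''(d\gamma).
$$

**Proof of Lemma 2.1.** For $s\ge0$,

$$
f(s)=f'_+(1)(s-1)+\int_{(0,1]}(\gamma-s)_+f''(d\gamma)+\int_{(1,\infty)}(s-\gamma)_+f''(d\gamma).
$$

Substitute the ratio in (1.1), which has mean one, and apply Tonelli's theorem. □

Fix $\beta\in[0,1)$ and put

$$
\mu=\sigma_y^2/\sigma_\beta^2\in(0,1),\qquad \kappa=1-\mu,\qquad w=\mu x+\kappa y .
$$

Following [19], to a positive function $h$ we associate the predictive density

$$
q_\beta^h(y|x)=\frac{h(w)\,q_\beta(y|x)}{\int h(\mu x+\kappa y')\,q_\beta(y'|x)\,dy'} . \tag{2.1}
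$$

If $h$ is continuous and superharmonic, the denominator is at most $h(x)$ and hence finite. For a prior $\pi$, let $m_\pi(w;s)=\int N(w|\theta,sI_p)\,\pi(d\theta)$. The next lemma is essentially contained in [19].

**Lemma 2.2.** *We have*

$$
N(x|\theta,\sigma_x^2I_p)\,N^{1-\beta}(y|\theta,\sigma_y^2I_p)\,\{q_\beta(y|x)\}^\beta=\mu^{p\beta/2}N(w|\theta,\mu\sigma_x^2I_p)\,q_\beta(y|x), \tag{2.2}
$$

$$
\log\frac{q_\beta(y|x)}{N(y|\theta,\sigma_y^2I_p)}=\frac{\|w-\theta\|^2-\mu\|x-\theta\|^2}{2\kappa\sigma_y^2}+\frac p2\log\mu . \tag{2.3}
$$

*The Bayes predictive density $q_{\beta,\pi}$ under $L_\beta$ and $\pi$ is (2.1) with $h=m_\pi^{1/(1-\beta)}(\cdot\,;\mu\sigma_x^2)$.*

**Proof of Lemma 2.2.** Both displays follow from the identity

$$
\mu\|x-\theta\|^2+\kappa\|y-\theta\|^2=\|w-\theta\|^2+\mu\kappa\|y-x\|^2.
$$

By [9] or [13, Lemma 2.1], $q_{\beta,\pi}$ is proportional to $\{\int N^{1-\beta}(y|\theta,\sigma_y^2I_p)\,\pi(d\theta|x)\}^{1/(1-\beta)}$. Now apply (2.2). □

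In particular, $q_{0,\pi}$ is the ordinary posterior predictive density. Throughout, $c$ and $C$ denote positive constants whose values may change from line to line.

## 3. Admissibility for $p\le2$

**Theorem 3.1.** *Let $p\le2$ and $0\le\beta<1$. If the $L_\beta$ risk of $q$ is nowhere larger than that of $q_\beta$, then $q=q_\beta$ almost everywhere. Thus $q_\beta$ is admissible under $L_\beta$ and is not universally dominated.*

**Proof of Theorem 3.1.** For $\beta=0$, admissibility is proved in [7], and the assertion follows from strict convexity of the loss. For $0<\beta<1$ we use a form of Blyth's method [4].

Let $g=q/q_\beta$ and $d\nu=N(w|\theta,\mu\sigma_x^2I_p)\,q_\beta(y|x)\,d\theta\,dx\,dy$. Under $\nu$, both $\theta$ and $x$ have Lebesgue measure as their marginal. Given $x$, the variable $y$ has density $q_\beta(y|x)$, and $\theta-x$ has a fixed centered normal distribution. By (2.2), the hypothesis says that the conditional mean of $g^\beta$ given $\theta$ is at least one.

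For $0<\varepsilon<1/2$ let

$$
\pi(\theta)=(1+\|\theta\|^2)^{-\varepsilon}(1+\|\theta\|^2/\ell^2)^{-2},\qquad \ell=e^{1/\varepsilon^2},\qquad z=\{\pi(\theta)/\pi(x)\}^{1/(1-\beta)} .
$$

Then $\pi$ is integrable and $\|\nabla\log\pi\|\le3$. Since $p\le2$,

$$
\int\pi\|\nabla\log\pi\|^2\le C(\varepsilon+\ell^{-2\varepsilon})\to0\qquad(\varepsilon\to0). \tag{3.1}
$$

The $\nu$-integrals of $\pi(x)$, $\pi(x)g$ and $\pi(x)z^{1-\beta}$ all equal $\int\pi$, while that of $\pi(x)g^\beta z^{1-\beta}$ is at least $\int\pi$. Hence

$$
\int\pi(x)\{\beta g+(1-\beta)z-g^\beta z^{1-\beta}\}\,d\nu\le\int\pi(x)\{\beta+(1-\beta)z-z^{1-\beta}\}\,d\nu . \tag{3.2}
$$

With $\zeta=\theta-x$, the integrand on the right is at most

$$
C\pi(x)(\log z)^2e^{|\log z|}\le C\|\zeta\|^2e^{C\|\zeta\|}\int_0^1(\pi\|\nabla\log\pi\|^2)(x+s\zeta)\,ds .
$$

So the right side of (3.2) tends to zero by (3.1). The integrand on the left is nonnegative and converges to $\beta g+1-\beta-g^\beta$. By Fatou's lemma this limit vanishes almost everywhere, which forces $g=1$. □

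## 4. Inadmissibility results for $p\ge3$

**Theorem 4.1.** *Let $p\ge3$ and $0\le\beta<1$. There is a constant $K\ge1$, depending only on $p$, $\beta$ and $\sigma_x^2/\sigma_y^2$, with the following property. Suppose*

(i) *$h$ is positive, twice continuously differentiable and nonconstant;*

(ii) *$h^K$ is superharmonic.*

*Then*

$$
A_\gamma(\theta,q_\beta^h)>A_\gamma(\theta,q_\beta)\qquad\text{for all }\theta\in\mathbb R^p\text{ and }\gamma>0. \tag{4.1}
$$

*Consequently $R_f(\theta,q^h_\beta)\le R_f(\theta,q_\beta)$ for every $\theta$ and every convex $f$. The inequality is strict whenever $f$ is not affine and $R_f(\theta,q_\beta)<\infty$.*

The proof of (4.1) is given in the Appendix, and the remaining assertions follow from Lemma 2.1. For Bayes rules no smoothness is needed.

**Theorem 4.2.** *Let $p\ge3$, $0\le\beta<1$ and $a_0=(1-\beta)/K$. Let $H$ be any nonconstant positive superharmonic function on $\mathbb R^p$, and let $\pi=H^a$ with $0<a\le a_0$. Then $q_{\beta,\pi}$ satisfies all the conclusions of Theorem 4.1. In particular it universally dominates $q_\beta$.*

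**Proof of Theorem 4.2.** The integral of $H$ over a centered ball of radius $r$ is $O(r^p)$ as $r\to\infty$. Hence $m=m_\pi(\cdot\,;\mu\sigma_x^2)$ is finite, positive and smooth. It is nonconstant because convolution with a normal density is injective on tempered distributions.

Write $m(w)=EH^a(w+\xi)$ with $\xi$ normal, and let $d\omega$ be the uniform probability on the unit sphere. Superharmonicity and the reverse Minkowski inequality for $a\le1$ give, for every $r>0$,

$$
m^{1/a}(w)\ge\left[E\left\{\int H(w+\xi+r\omega)\,d\omega\right\}^a\right]^{1/a}\ge\int m^{1/a}(w+r\omega)\,d\omega .
$$

Thus $m^{1/a}$ is superharmonic. With $h=m^{1/(1-\beta)}$, the function $h^K$ is a power of $m^{1/a}$ with exponent $a/a_0\le1$, so it is superharmonic too. Lemma 2.2 and Theorem 4.1 complete the proof. □

**Remark 1.** The number $A_\gamma(\theta,q)$ is the least weighted sum of the two error probabilities for testing the true law of $(X,Y)$ against the law in which $Y$ is drawn from $q(\cdot|X)$. So (4.1) says that an observer who knows $\theta$ finds the shrinkage forecast harder to tell from the truth, however the errors are weighted. By Blackwell's theorem for dichotomies [3], for each $\theta$ some Markov kernel fixes the true law and carries the law generated by $q_\beta$ to the one generated by $q_\beta^h$.

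**Remark 2.** The choice $H=\|\theta\|^{2-p}$ gives the priors $\|\theta\|^{-b}$ with $0<b\le(p-2)a_0$. If $P$ is an orthogonal projection of rank $r\le p-3$, then $H=\|(I_p-P)\theta\|^{2-(p-r)}$ gives shrinkage toward a common mean or a regression surface, as in [13, Section 6]. Sums of translates of such functions give multiple shrinkage in the spirit of [11]. The superharmonic singular value shrinkage prior of [20] may also serve as $H$. All the resulting rules are minimax under $L_\beta$.

**Remark 3.** Suppose that the coordinates are split into blocks and such a rule is used in each block. The ratio in (1.1) is then a product of independent factors, and replacing them one at a time shows that universal domination is preserved. The KL gains add. Blocks of size three therefore give a universally dominating rule whose KL gain at $\theta=0$ grows linearly in $p$.

## 5. Normal predictors and strong shrinkage

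The improved predictors of [13] are normal densities. The next theorem shows that universal domination requires leaving the normal family, even if the covariance matrix may depend on the data.

**Theorem 5.1.** *Let $p\ge1$ and $\sigma^2>0$. Let $\delta(x)\in\mathbb R^p$ and the positive definite matrix $V(x)$ be measurable. Suppose that the risk of $N(y|\delta(X),V(X))$ is at most that of $N(y|X,\sigma^2I_p)$ for all $\theta$ and all losses (1.2). Then $\delta(x)=x$ and $V(x)=\sigma^2I_p$ almost everywhere.*

The case $\sigma^2=\sigma_y^2=\sigma_x^2$, $V=\sigma^2I_p$ is the estimation problem of [13]. Thus $X$ cannot be improved under all divergences in any dimension. This is an analogue of the theorem of Brown and Hwang [8] for a much smaller class of losses.

We next show that the restriction on $a$ in Theorem 4.2 cannot be removed.

**Theorem 5.2.** *Let $\rho=\sigma_x/(\sigma_x^2+\sigma_y^2)^{1/2}$, and let $\pi$ be a nonzero prior measure with $m_\pi(\cdot\,;\sigma_x^2)$ finite. Suppose that the risk of $q_{0,\pi}$ is at most that of $q_0$ for all $\theta$ and all losses (1.2). Then*

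$$
\liminf_{R\to\infty}R^{-p(1-\rho)}\int_{\|x\|\le R}m_\pi(x;\sigma_x^2)\,dx>0 .
$$

*In particular $\pi$ is improper, and if $\pi=\|\theta\|^{-b}$ with $0<b<p$, then $b\le p\rho$.*

Both theorems are proved in the Appendix.

**Remark 4.** If $X$ is the mean of $n$ observations and $Y$ is one further observation, then $\rho=(n+1)^{-1/2}$. Komaki's predictive density [15], for which $b=p-2$, therefore fails to dominate $q_0$ universally once $n+1>p^2/(p-2)^2$. For $\beta=0$, any valid $a_0$ satisfies $a_0\le p\rho/(p-2)$.

## 6. Summary and conclusion

For prediction of a normal observation, the Stein phenomenon does not require a choice of divergence. Each minimax rule $q_\beta$ is universally dominated if and only if $p\ge3$, and every nonconstant positive superharmonic function then supplies a dominating Bayes rule. Estimators and normal predictive densities never achieve such an improvement.

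The proof does not give a numerically useful value of $a_0$. The best value remains unknown, and in particular we do not know whether the order $n^{-1/2}$ in Remark 4 is attained. We also do not claim that $q_\beta$ is minimax under divergences other than $L_\beta$. Unequal and unknown variances require further work, since the proof uses spherical symmetry and known scales.

## Appendix

We begin with two lemmas, in both of which $p\ge3$. The first bounds the oscillation of $\log H$ by the decrease of its spherical means.

**Lemma A.1.** *Let $H$ be positive, twice continuously differentiable, superharmonic and nonconstant. Put*

$$
U(r)=\int\log H(r\omega)\,d\omega,\qquad \tau(r)=U(r/2)-U(r).
$$

(i) *$U$ is nonincreasing, $\tau$ is bounded, $r^{p-2}\tau(r)$ is nondecreasing, and $\tau(r)>0$ for large $r$. For $1<k\le2$,*

$$
U(R/k)-U(R)\ge c(p,k)\,\tau(R).
$$

(ii) *Let $\omega_1,\omega_2$ each be uniform on the unit sphere, with any joint law. For $0<r\le R$, put $\Xi=|\log H(R\omega_2)-\log H(r\omega_1)|$. Then*

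$$
E\,\Xi^2e^{\Xi/(6p)}\le C(p)\,(R/r)^{p-1}\tau(R).
$$

**Proof of Lemma A.1.** We have $-\Delta\log H\ge\|\nabla\log H\|^2$. By the divergence theorem, $F(s)=-s^{p-1}U'(s)$ is nonnegative, nondecreasing and eventually positive. Moreover,

$$
R^{p-2}\{U(R/k)-U(R)\}=\int_{1/k}^1F(Rs)s^{1-p}\,ds .
$$

This gives all of (i) except boundedness. It also gives $F(R/2)\le2R^{p-2}\tau(R)$, and hence

$$
U(r/2)-U(R)\le C(R/r)^{p-2}\tau(R),\qquad r\le R. \tag{A.1}
$$

By the Riesz decomposition [1], $H$ is a nonnegative constant plus a mixture of the kernels $\|x-z\|^{2-p}$. The mean of such a kernel over $\|x\|=r$ is $\max(r,\|z\|)^{2-p}$, and $\|x-z\|\le2\max(r,\|z\|)$ on that sphere. So $M(r)=\int H(r\omega)\,d\omega$ satisfies

$$
H(r\omega)\ge2^{2-p}M(r),\qquad 1\le M(r)/M(R)\le(R/r)^{p-2}\quad(r\le R). \tag{A.2}
$$

Since $U\le\log M$, it follows that $\tau\le2(p-2)\log2$. This proves (i).

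Next, $H(r\omega/2)\ge\int P(\omega,\omega')H(r\omega')\,d\omega'$, where $P(\omega,\omega')=\frac34\|\omega/2-\omega'\|^{-p}$ is the Poisson kernel. This kernel is symmetric, has integral one, and is at least $\epsilon=\frac34(2/3)^p$. Write $P=\epsilon+(1-\epsilon)\tilde P$, use concavity of the logarithm, and average over $\omega$. We obtain $U(r/2)\ge\epsilon\log M(r)+(1-\epsilon)U(r)$, that is,

$$
\log M(r)-U(r)\le\tau(r)/\epsilon . \tag{A.3}
$$

Let $\xi_r(\omega)=\log\{H(r\omega)/M(r)\}$. By (A.2), $\xi_r\ge-C$, so $\xi_r^2e^{|\xi_r|/2}\le C(e^{\xi_r}-1-\xi_r)$. The mean of the last bracket is the left side of (A.3). Therefore

$$
\int\xi_r^2e^{|\xi_r|/2}\,d\omega\le C\tau(r). \tag{A.4}
$$

Let $\zeta=\log\{M(r)/M(R)\}\ge0$. By (A.3), $\zeta\le\log M(r)-U(R)\le C\{U(r/2)-U(R)\}$. Together with (A.2), this gives

$$
\zeta^2e^{\zeta/(2p)}\le C\zeta e^{\zeta/p}\le C(R/r)\{U(r/2)-U(R)\}. \tag{A.5}
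$$

Finally, $\Xi\le3\max\{|\xi_r(\omega_1)|,|\xi_R(\omega_2)|,\zeta\}$, and both $\tau(r)$ and $\tau(R)$ are at most $U(r/2)-U(R)$. Part (ii) follows from (A.4), (A.5) and (A.1). □

The second lemma provides uniformity in the threshold. Fix $v>0$ and $0<\mu<1$. Let $W_0\sim N(0,vI_p)$, and given $W_0$ let $W_1,W_2$ be independent $N(W_0,I_p)$. Write $r_i=\|W_i\|$ and $s_i=r_i^2$. For $t\in\mathbb R$, let

$$
\mathcal E=\{s_1\le\mu s_0+t<s_2\},
$$

and let $d$ be the distance from $\mu s_0+t$ to the interval with endpoints $s_1$ and $s_2$.

**Lemma A.2.** *There are $k\in(1,2]$, $\Lambda>0$ and $C$, depending only on $p,v,\mu$, with the following property. For every $t$, and every bounded $\tau\ge0$ with $r^{p-2}\tau(r)$ nondecreasing,*

$$
E\left[\tau(r_2)\Big(\frac{r_2}{r_1}\Big)^{p-1}\Big(1+\frac{1+s_2}{s_0}\Big)e^{-\Lambda d};\ r_1\le r_2\right]\le C\,E[\tau(r_2);\ \mathcal E,\ r_2\ge kr_1]. \tag{A.6}
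$$

**Proof of Lemma A.2.** Let $\varphi(z)=\int e^{z\,u^T\omega}d\omega$ for a unit vector $u$ and $z\ge0$. The function $\log\varphi$ is convex and increasing, with derivative at least $c$ on $[1,\infty)$. Also $\varphi(z)$ lies between two constant multiples of $e^z(1+z)^{-(p-1)/2}$.

The density of $s=(s_0,s_1,s_2)$, multiplied by $\tau(r_2)$, is $n(s)=(s_0s_1)^{p/2-1}G(s)$, where

$$
G(s)=C\,r_2^{p-2}\tau(r_2)\,\varphi(r_0r_1)\varphi(r_0r_2)\exp[-\{(2+1/v)s_0+s_1+s_2\}/2].
$$

Apart from the exponential, every factor is nondecreasing in each $s_i$. Put

$$
\psi(s)=\Big(1+\frac{1+s_2}{1+s_0}+\frac{1+s_2}{1+s_1}\Big)^p,\qquad \Omega=\mathcal E\cap\{s_0\ge1,\ s_1\ge1\}.
$$

*Step 1. For a suitable $\Lambda$, the left side of (A.6) is at most $C\int_\Omega\psi n$.*

Let $\tilde n=\psi\,\{(1+s_0)(1+s_1)\}^{p/2-1}G$. Let $b(s)=(1+s_0^{-1/2})(1+s_1^{-1/2})$ on the positive orthant, and $b=0$ elsewhere. Since $p\ge3$, the left side of (A.6) is at most $C\int b\,\tilde n\,e^{-\Lambda d}$. The partial derivatives of $\log\psi$ are bounded by $p$, so

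$$
\tilde n(s)\le e^{C(u_0+u_1+u_2)}\,\tilde n(s+u),\qquad u\in[0,\infty)^3 .
$$

For $j\ge1$ define the box

$$
B_j=\{u:\ j+2\le\mu u_0\le j+3,\ \ 1\le u_1\le2,\ \ 2j+3\le u_2\le2j+4\}.
$$

If $s_1\le s_2$ and $d<j$, then $s_1-j<\mu s_0+t<s_2+j$, and so $s+B_j\subset\Omega$. The box has volume $1/\mu$, and $\int_{B_j}b(s'-u)\,du\le C$ uniformly in $s'$ and $j$. Averaging over $u\in B_j$ gives

$$
\int_{\{s_1\le s_2,\ j-1\le d<j\}}b\,\tilde n\le Ce^{C_1j}\int_\Omega\tilde n ,
$$

where $C_1$ depends only on $p,v,\mu$. Take $\Lambda=C_1+1$, sum over $j$, and note that $\tilde n\le C\psi n$ on $\Omega$.

*Step 2. $\int_\Omega\psi n\le C\int_\Omega n$.*

Translation by $u=(1,\mu,\mu)$ maps $\Omega$ into itself. On $\Omega$, the products $r_0r_2$ and $r_0r_1$ are at least one. The translation increases them by at least $r_2/(3r_0)$ and $\mu r_0/(3r_1)$ respectively. Hence

$$
(\psi n)(s+u)\ge\exp\{-C+c\,r_2/r_0+c\,r_0/r_1\}\,(\psi n)(s),\qquad s\in\Omega .
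$$

If $\psi(s)$ is large, then one of $r_2/r_0$ and $r_0/r_1$ is large. So there is a constant $C_2$ such that the exponential factor is at least 2 wherever $\psi>C_2$. It follows that

$$
\int_\Omega\psi n\le C_2\int_\Omega n+\frac12\int_\Omega\psi n.
$$

These integrals are finite because $\tau$ is bounded, and the claim follows.

*Step 3. For $k$ close enough to 1, $E[\tau(r_2);\mathcal E,\ r_2<kr_1]\le C\,E[\tau(r_2);\mathcal E,\ r_2\ge kr_1]$.*

The density of $(r_0,r_1,r_2)$ lies between two constant multiples of

$$
\frac{(r_0r_1r_2)^{p-1}}{\{(1+r_0r_1)(1+r_0r_2)\}^{(p-1)/2}}\,e^{-Q/2},\qquad Q=\frac{r_0^2}{v}+(r_1-r_0)^2+(r_2-r_0)^2 .
$$

On the set to be bounded we have $r_1<r_2<kr_1$. Split it into three parts and apply the following maps.

(a) If $r_0\ge k^2r_1$, replace $r_2$ by $kr_2$.

(b) If $r_0\le r_1/k$, replace $r_1$ by $r_1/k$.

(c) If $r_1/k<r_0<k^2r_1$, replace $(r_0,r_1)$ by $(r_0/k,r_1/k)$.

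In cases (a) and (b), the image lies in $\mathcal E$ and $Q$ does not increase. For case (c), choose $k$ with $\mu k^4<1$. Then $t\ge s_1-\mu s_0>0$, so $s_1/k^2\le\mu s_0/k^2+t<s_2$, and the image again lies in $\mathcal E$. The new value of $Q$ is at most $r_0^2\{1/(k^2v)+C(k-1)^2\}$. For $k$ close to 1 this is at most $r_0^2/v$, and hence at most the old value.

In all three cases the image satisfies $r_2\ge kr_1$. Each map is linear and invertible, and changes the factor in front of $e^{-Q/2}$ by a bounded ratio. Also $\tau(kr_2)\ge k^{2-p}\tau(r_2)$. A change of variables proves the claim.

Since $\int_\Omega n\le E[\tau(r_2);\mathcal E]$, the three steps give (A.6). □

**Proof of Theorem 4.1.** Fix $\theta$ and $\gamma$. In this proof, $E$ refers to the law under which $X\sim N(\theta,\sigma_x^2I_p)$ and $Y$ is drawn from $q_\beta(\cdot|X)$. Then

$$
W_0=\frac{X-\theta}{\kappa\sigma_\beta},\qquad W_1=\frac{\mu X+\kappa Y-\theta}{\kappa\sigma_\beta}
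$$

are distributed as in Lemma A.2, with $v=1/\{(1-\beta)\kappa\}$. Adjoin $W_2$ as in that lemma. Replace $h$ by $h(\theta+\kappa\sigma_\beta\,\cdot)$, which satisfies the same assumptions, and define $U$ and $\tau$ from $H=h^K$. All constants below depend only on $p,v,\mu$. In particular they do not depend on $\theta,\gamma,h$ or $K$.

Put

$$
D=\log\frac{h(W_1)}{E[h(W_2)|W_0]},\qquad Z=\log\frac{h(W_2)}{h(W_1)},\qquad T=\lambda(s_1-\mu s_0-t),\qquad\lambda=\frac{\kappa}{2\mu}.
$$

By (2.3) we may choose $t$ so that $q_\beta(Y|X)/N(Y|\theta,\sigma_y^2I_p)=\gamma e^T$. Since $q_\beta^h/q_\beta=e^D$, a change of measure gives

$$
\begin{aligned}
A_\gamma(\theta,q_\beta^h)-A_\gamma(\theta,q_\beta)&=E[\min(e^D,e^{-T})-\min(1,e^{-T})]\\
&=E[e^D-1;T\le0]-E[(e^D-e^{-T})_+;T\le0]-E[(e^{-T}-e^D)_+;T>0]\\
&\ge E[e^D-1;T\le0]-E[e^{|D|}(|D|-|T|)_+].
\end{aligned} \tag{A.7}
$$

Take $k$ and $\Lambda$ from Lemma A.2. Let $B=5+\Lambda/\lambda$ and $\Theta(z)=\cosh(Bz)-1$, so that

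$$
c\,z^2e^{(B-1)|z|}\le\Theta(z)\le B^2z^2e^{B|z|}. \tag{A.8}
$$

Define

$$
J=E[\tau(r_2);\ \mathcal E,\ r_2\ge kr_1],\qquad \mathcal R=E\left[\Theta(Z)\Big(1+\frac{1+\max(s_1,s_2)}{s_0}\Big)e^{-\Lambda d}\right].
$$

By Lemma A.1(i), $0<J<\infty$.

*Step 1. If $K\ge6pB$, then $\mathcal R\le CJ/K^2$.*

By symmetry, $\mathcal R$ is twice the contribution of $\{r_1\le r_2\}$. Given $(r_0,r_1,r_2)$, the directions of $W_1$ and $W_2$ are each uniform. Since $KZ=\log H(W_2)-\log H(W_1)$, Lemma A.1(ii) and (A.8) give

$$
E[\Theta(Z)|r_0,r_1,r_2]\le CK^{-2}(r_2/r_1)^{p-1}\tau(r_2)\qquad\text{on }\{r_1\le r_2\}.
$$

Now apply Lemma A.2.

*Step 2. $E[e^D-1;T\le0]\ge cJ/K-C\mathcal R$.*

Condition on $W_0$, and let $\eta<1$ be the conditional probability of $\{T\le0\}$. If $\eta>0$, let $h_-$ and $h_+$ be the conditional means of $h(W_1)$ given $T\le0$ and given $T>0$. Then

$$
E[e^D-1;T\le0\,|\,W_0]=\frac{\eta(1-\eta)(h_--h_+)}{\eta h_-+(1-\eta)h_+}\ge\eta(1-\eta)\Big(1-\frac{h_+}{h_-}\Big)\ge E[1-e^Z;\mathcal E\,|\,W_0].
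$$

The first inequality holds for either sign of $h_--h_+$. The second follows from the conditional independence of $W_1$ and $W_2$ and Jensen's inequality for $1/h(W_1)$. If $\eta=0$, both ends of the display vanish.

By (A.8), $1-e^Z\ge-Z-C\Theta(Z)$. Since $d=0$ on $\mathcal E$,

$$
E[e^D-1;T\le0]\ge K^{-1}E[U(r_1)-U(r_2);\mathcal E]-C\mathcal R .
$$

On $\mathcal E$ we have $U(r_1)-U(r_2)\ge0$. By Lemma A.1(i), this difference is at least $c\,\tau(r_2)$ when $r_2\ge kr_1$. The claim follows.

*Step 3. $E[e^{|D|}(|D|-|T|)_+]\le C\mathcal R$.*

We have $e^{-D}=E[e^Z|W_0,W_1]$, and $s\mapsto\Theta(\log s)$ is convex. Hence $\Theta(D)\le E[\Theta(Z)|W_0,W_1]$. Since $|T|/\lambda\ge d$,

$$
E\left[\{\Theta(D)+\Theta(Z)\}\Big(1+\frac{1+s_1}{s_0}\Big)e^{-\Lambda|T|/\lambda}\right]\le2\mathcal R . \tag{A.9}
$$

Let $\tilde D=\min(|D|,1)$. Treating $|D|\le1$ and $|D|>1$ separately, we find from (A.8) that

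$$
e^{|D|}(|D|-|T|)_+\le e\,(\tilde D-|T|)_++C\,\Theta(D)e^{-\Lambda|T|/\lambda}.
$$

By (A.9), it remains to show that $E(\tilde D-|T|)_+\le C\mathcal R$.

We integrate by parts in $W_0$. Let $\nabla$ denote the gradient in $W_0$ with $W_1$ fixed. The function $D$ is smooth in $W_0$, and

$$
\nabla D=-E[(W_2-W_0)(e^{D+Z}-1)\,|\,W_0,W_1].
$$

The coordinates of $W_2-W_0$ are conditionally orthonormal, so Bessel's inequality and (A.8) give

$$
\|\nabla D\|^2\le E[(e^{D+Z}-1)^2|W_0,W_1]\le C\,E[\Theta(D)+\Theta(Z)|W_0,W_1]. \tag{A.10}
$$

For $u\ge0$ let $g(z,u)=\int_0^z(u-|s|)_+\,ds$. This function is continuously differentiable, with $|g|\le u^2$ and $|\partial_ug|\le u$. Let $\chi$ be a fixed smooth function with $0\le\chi\le1$, equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. Put $\Psi=\chi(T)g(T,\tilde D)$. Since $\nabla T=-2\lambda\mu W_0$, we have almost everywhere

$$
\frac{W_0^T\nabla\Psi}{s_0}=-2\lambda\mu\{(\tilde D-|T|)_++\chi'(T)g(T,\tilde D)\}+\chi(T)\,\partial_ug(T,\tilde D)\frac{W_0^T\nabla\tilde D}{s_0}.
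$$

For fixed $W_1$, the function $\Psi$ is Lipschitz and compactly supported in $W_0$. The field $W_0/s_0$ has divergence $(p-2)/s_0$, and produces no boundary term at the origin because $p\ge3$. Therefore

$$
E\,\frac{W_0^T\nabla\Psi}{s_0}=-E\left[\Psi\Big(\frac{p-2+W_0^TW_1}{s_0}-1-\frac1v\Big)\right].
$$

Combine the last two displays, and use $r_1/r_0\le1+s_1/s_0$ and $\tilde D\|\nabla\tilde D\|/r_0\le D^2/s_0+\|\nabla D\|^2$. This yields

$$
E(\tilde D-|T|)_+\le C\,E\left[D^2\Big(1+\frac{1+s_1}{s_0}\Big)+\|\nabla D\|^2;\ |T|\le2\right].
$$

By (A.8)–(A.10), the right side is at most $C\mathcal R$.

Inserting the three steps in (A.7), we obtain for $K\ge6pB$

$$
A_\gamma(\theta,q_\beta^h)-A_\gamma(\theta,q_\beta)\ge\Big(\frac cK-\frac C{K^2}\Big)J .
$$

Any $K>\max(6pB,\,C/c)$ makes this positive for all $\theta$, $\gamma$ and $h$. □

**Proof of Theorem 5.1.** Put $M_\alpha=(1-\alpha)V+\alpha\sigma_y^2I_p$. If $M_\alpha$ is positive definite, completing the square as in [13, Lemma 2.2] gives

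$$
\int N^{1-\alpha}(y|\theta,\sigma_y^2I_p)N^\alpha(y|\delta,V)\,dy=\frac{\sigma_y^{p\alpha}|V|^{(1-\alpha)/2}}{|M_\alpha|^{1/2}}\exp\Big\{\frac{\alpha(\alpha-1)}2(\delta-\theta)^TM_\alpha^{-1}(\delta-\theta)\Big\}. \tag{A.11}
$$

Otherwise the integral is infinite. For $\alpha\notin[0,1]$, the loss (1.2) is an increasing affine function of this integral.

The equation

$$
\alpha(\alpha-1)\sigma_x^2=(1-\alpha)\sigma^2+\alpha\sigma_y^2
$$

has simple roots $\alpha_-<0$ and $\alpha_+>1$. Fix a sign and a unit vector $u$, and take $\alpha=\alpha_\pm\mp n^{-2}$ and $\theta=-nu$. For the rule $N(y|X,\sigma^2I_p)$, the expectation of (A.11) is $O(n^p)$.

Let $\mathcal I_n(x)$ be (A.11) evaluated at $(\delta(x),V(x))$ and multiplied by $N(x|\theta,\sigma_x^2I_p)$. The hypothesis and Fatou's lemma give $\liminf n^{-p}\mathcal I_n(x)<\infty$ for almost every $x$. This holds simultaneously for both signs and all $u$ in a countable dense set. Fix such an $x$.

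Along a subsequence, $M_\alpha$ is positive definite and $\log\mathcal I_n(x)\le O(\log n)$. The prefactor in (A.11) is bounded away from zero. Use $z^TM_\alpha^{-1}z\ge\|z\|^4/(z^TM_\alpha z)$ and compare the terms of order $n^2$. This gives $u^TM_{\alpha_\pm}u\ge\alpha_\pm(\alpha_\pm-1)\sigma_x^2$, that is,

$$
(1-\alpha_\pm)\{u^TV(x)u-\sigma^2\}\ge0 .
$$

The two signs together force $V(x)=\sigma^2I_p$. It then follows that $\log\mathcal I_n(x)=n\,u^T\{\delta(x)-x\}/\sigma_x^2+O(1)$. Hence $u^T\{\delta(x)-x\}\le0$ for a dense set of $u$, and $\delta(x)=x$. □

**Proof of Theorem 5.2.** By scaling, take $\sigma_x=1$. Here $\beta=0$, so $\kappa=\rho^2$ and $q_{0,\pi}/q_0=m_\pi(w;\mu)/m_\pi(x;1)$. For $1<\alpha<1/\rho$, the hypothesis reads

$$
E_{\alpha,\theta}\{m_\pi(W;\mu)/m_\pi(X;1)\}^\alpha\le1, \tag{A.12}
$$

where $W=\mu X+\kappa Y$, and $(X,Y)$ has density proportional to $N(x|\theta,I_p)N^{1-\alpha}(y|\theta,\sigma_y^2I_p)\{q_0(y|x)\}^\alpha$. By (2.3), the coordinate pairs of $(X-\theta,W-\theta)$ are then independent and centered normal, with precision matrix

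$$
\begin{pmatrix}\alpha+1/\kappa&-1/\kappa\\-1/\kappa&(1-\alpha)/\mu+1/\kappa\end{pmatrix}.
$$

Its determinant is $(1-\kappa\alpha^2)/(\kappa\mu)$, and at $\alpha=1/\rho$ its null vector is $(1,1+\rho)^T$.

Take $\alpha=1/\rho-R^{-2}$ and average (A.12) over $\theta\sim N(0,R^2I_p)$. As $R\to\infty$, the covariance matrix of each coordinate pair of $(X,W)/R$ converges to

$$
c\,(1,1+\rho)^T(1,1+\rho)+(1,1)^T(1,1),
$$

which is positive definite. So for large $R$ the density of $(X,W)$ is at least $cR^{-2p}$ on $\{\|x\|\le R,\ \|w\|\le1\}$.

Let $\bar m_R$ be the average of $m_\pi(x;1)$ over $\|x\|\le R$. By Jensen's inequality,

$$
1\ge cR^{-2p}\int_{\|w\|\le1}m_\pi^\alpha(w;\mu)\,dw\int_{\|x\|\le R}m_\pi^{-\alpha}(x;1)\,dx\ge cR^{-p}\,\bar m_R^{-\alpha}.
$$

Since $1/\alpha=\rho+O(R^{-2})$, we obtain $\bar m_R\ge cR^{-p\rho}$, which is the first assertion. The integral in the theorem is bounded for a proper prior and is $O(R^{p-b})$ for $\pi=\|\theta\|^{-b}$. The remaining assertions follow. □
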